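\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ft}{\tilde f}
\newcommand{\pt}{\tilde\phi}
\newcommand{\nb}{\bar n}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{The exact stepsize threshold for the convergence of\\ smoothing stochastic gradient iterates on tame problems}
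\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine for which power-law schedules the iterates of the smoothing stochastic gradient method converge on non-smooth, non-convex problems. We assume that the smoothing function is definable, jointly in the variables and the smoothing parameter $\mu$, in a polynomially bounded o-minimal structure with real powers (semialgebraic functions qualify). Its gradient is locally bounded and locally $O(1/\mu)$-Lipschitz, and the gradient noise has a bounded moment of order $q\in[2,\infty]$. For smoothing parameters $k^{-a}$ and stepsizes $k^{-b}$, with $a>0$ and $0<b\le1$, we prove that bounded iterates converge almost surely to a single point if
\[
b\;>\;\max\Big\{\frac12,\ \min\Big\{\frac{1+a+2/q}{3},\ \frac{1+1/q}{2}\Big\}\Big\}.
\]
The limit is Clarke stationary when the smoothing is gradient consistent. The threshold is exact for this class of problems: whenever the inequality fails, there is an example in at most two variables whose iterates are bounded and almost surely divergent. For bounded noise, which includes mini-batch sampling of finite sums, every $b\in(1/2,1]$ works for every $a>0$. The proof replaces the finite-length property of gradient trajectories by finite $p$-variation for some $p<2$.

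\section{Introduction}
Many models in machine learning and risk-averse optimization have one of the forms
\begin{equation}\label{prob1}
\min_{x\in\R^n}\ \phi(\E[\psi(x,\xi)])
\end{equation}
and
\begin{equation}\label{prob2}
\min_{x\in\R^n}\ \E[\phi(\psi(x,\xi))],
\end{equation}
with a random vector $\xi$, a smooth inner function $\psi$, and an outer function $\phi$ that has kinks. A common remedy for the kinks is to work with a smoothing function of the objective (see~\cite{Chen}).

\begin{definition}
Let $f:\R^n\to\R$ be locally Lipschitz. A function $\ft:\R^n\times(0,1]\to\R$, of class $C^1$ in its first argument, is a \emph{smoothing function} of $f$ if $\ft(y,\mu)\to f(x)$ as $y\to x$ and $\mu\downarrow0$, for every $x$. Let $G_{\ft}(x)$ be the set of cluster points of $\nabla\ft(y,\mu)$ in the same limit. The smoothing is \emph{gradient consistent} if $G_{\ft}(x)$ is contained in the Clarke subdifferential $\partial f(x)$ for every $x$.
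\end{definition}

The smoothing stochastic gradient (SSG) method of Giovannelli, Tan, and Vicente~\cite{GTV} takes one stochastic gradient step on $\ft(\cdot,\mu_k)$ and then lowers $\mu_k$. In the non-convex case, those authors bound weighted averages of squared gradient norms. They transfer the bounds to $f$ by assuming that each smoothing gradient is within $O(\mu)$ of a nearby true subgradient. Such results do not say whether a run of the method settles at a point. This is a real issue when the stationary points form a continuum, as in over-parameterized models, and it is the question we answer.

\subsection{Short review of convergence results for the iterates}
Bounded gradient trajectories and descent sequences of an analytic or definable function have finite length, by the {\L}ojasiewicz inequality and its generalization~\cite{Kurdyka,AMA}. For stochastic gradient descent with stepsizes $k^{-b}$ on a fixed smooth {\L}ojasiewicz function, convergence of the iterates was proved for $b>3/4$ by Tadi\'c~\cite{Tadic}, and for $b>2/3$ by Dereich and Kassing~\cite{DK} and by Qiu, Ma, and Milzarek~\cite{QMM}. The exponent $2/3$ is suggested in~\cite{DK} as the natural limit in that setting.

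For a fixed non-smooth definable function, the accumulation points of bounded stochastic subgradient sequences are stationary~\cite{DDKL}. Lai and Song~\cite{LS} proved that bounded deterministic subgradient sequences converge for stepsizes of order $1/k$, in polynomially bounded structures (see also~\cite{CS}). Their use of Lipschitz stratifications is the closest precedent for our geometric tools.

\subsection{Convergence results using smoothing techniques}
For smoothing methods on non-convex problems, the published guarantees that we know of concern accumulation points. This is so for the methods surveyed in~\cite{Chen}, for the analysis of definable smoothing functions by Schechtman~\cite{Schechtman}, and for the Gaussian smoothing scheme of Paul and Bhatnagar~\cite{PB}. The results of the previous subsection do not apply, because the function being minimized keeps changing and can develop thinner and thinner valleys that are absent from $f$.

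\subsection{Convergence of the SSG iterates---our contribution}
For $\mu_k=k^{-a}$, stepsizes $\alpha_k=k^{-b}$, and noise with $q$ moments, define
\begin{equation}\label{threshold}
b_*(a,q)\;=\;\max\Big\{\frac12,\ \min\Big\{\frac{1+a+2/q}{3},\ \frac{1+1/q}{2}\Big\}\Big\}.
\end{equation}
Under Assumptions~\ref{as:tame}--\ref{as:noise} (tameness, regularity, and the moment bound), bounded SSG iterates converge almost surely if $b_*<b\le1$ (Theorem~\ref{th:main}). For every $b\le b_*$ they can diverge (Theorem~\ref{th:sharp}). In particular,
\[
b_*(a,\infty)=\tfrac12,\qquad b_*(a,2)=\min\big\{\tfrac{2+a}{3},\tfrac34\big\}.
\]
The schedule $(a,b)=(1/4,3/4)$ used in the experiments of~\cite{GTV} lies at the corner of the second curve. On non-convex problems it is safe for bounded noise, but not under a bound on the variance alone.

The following heuristic explains~\eqref{threshold}. The largest random jumps near iteration $k$ have size $w=k^{1/q-b}$. From the floor of a valley, such a jump can raise $\ft$ by $\min\{w,w^2/\mu_k\}$. A slope of that order carries the iterate a distance $k^{1-b}\min\{w,w^2/\mu_k\}$ during the next $k$ iterations. Convergence requires this distance, and the diffusive displacement $k^{1/2-b}$, to vanish.

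A descent lemma is too coarse to prove this, since it counts the motion across a valley together with the motion along it. We instead multiply the recursion by Lipschitz vector fields adapted to the level sets of $\ft$, and estimate the resulting sums by Young's inequality. This bounds the $p$-variation of the iterates by the oscillation of the function values (Proposition~\ref{pr:var}). A rescaling argument then shows that the values, measured from a suitable moving level, are almost monotone (Proposition~\ref{pr:mono}). Sections~\ref{sec:comp} and~\ref{sec:finite} apply the theorem to~\eqref{prob1} and to the finite-sum form of~\eqref{prob2}.

\section{Introduction to tame functions and $p$-variation}\label{sec:tame}
Fix a polynomially bounded o-minimal structure on the real field that contains all real powers $t\mapsto t^r$, and call its definable sets and functions \emph{tame}. In the applications we use Miller's structure~\cite{Miller}, which contains the semialgebraic functions and the restrictions of real analytic functions to compact balls. We need the following standard facts~\cite{vdDM,Miller}.
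\begin{enumerate}[(T1)]
\item Objects obtained from tame ones by first-order formulas (suprema, limits, derivatives, tangent spaces) are tame. A tame family of nonempty sets has a tame selection.
\item Off a finite set, a tame function of one variable is $C^1$, and both it and its derivative are monotone on each remaining interval. In a tame family, the finite set is tame in the parameters and has bounded cardinality. A tame function on an open set is $C^1$ off a closed tame set of smaller dimension.
\item If $u$ is tame and not eventually zero, then $u(t)\sim ct^r$ and $tu'(t)/u(t)\to r$ as $t\to\infty$, for some $c\ne0$ and $r\in\R$. Thus $|tu'|=O(|u|)$, and $tu'\to0$ if $u$ is bounded.
\item For each tame family there is a $C$ such that every member of diameter at most $s$ is a union of at most $C$ sets, in each of which any two points are joined by a piecewise $C^1$ path of length at most $Cs$.
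\end{enumerate}
Fact (T4) follows from cell decomposition and (T2): paths inside the cells can be taken from a tame family, so each coordinate has a bounded number of monotone pieces.

Lipschitz stratifications were introduced by Mostowski~\cite{Mostowski}. Their existence, with a constant that is uniform in a tame family, is due to Nguyen and Valette~\cite{NV} (see also~\cite{HY}). We use the formulation in terms of vector fields~\cite{Parusinski,NV}, which is invariant under dilations.

\begin{theorem}[Lipschitz stratifications~\cite{Parusinski,NV,HY}]\label{th:strat}
Consider a tame family of closed balls $\cB\subset\R^{\nb}$ and finitely many tame families of subsets of them. There are tame families of closed sets $\emptyset\ne X_0\subset\dots\subset X_{\nb}=\cB$ and a constant $C$, independent of the parameter, with the following properties.
\begin{enumerate}[(i)]
\item $X_0$ is finite, and $X_d\setminus X_{d-1}$ is empty or a $C^1$ manifold of dimension $d$. Each connected component (stratum) is contained in or disjoint from each given subset.
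\item Let $P_y$ be the orthogonal projection onto the tangent space of the stratum through $y$. For $y,y'\in X_d\setminus X_{d-1}$, one has $\|P_y-P_{y'}\|\le C\|y-y'\|/\dist(y,X_{d-1})$.
\item Call a vector field $v$ \emph{tangent} if $P_yv(y)=v(y)$ on its domain. Every tangent $L$-Lipschitz field on $X_d$ extends to a tangent $CL$-Lipschitz field on $\cB$.
\end{enumerate}
\end{theorem}

For a sequence $u$ and an interval of integers $I=[i,j]$, let $\Delta_Iu=u_j-u_i$ and
\[
\|u\|_{p,I}=\max\Big(\sum_J\|\Delta_Ju\|^p\Big)^{1/p},
\]
the maximum being over the partitions of $I$ into consecutive intervals $J$. The quantity $\|u\|_{p,I}^p$ is superadditive in $I$. For $1\le p<2$, Young's inequality~\cite{Young} states that
\begin{equation}\label{young}
\Big|\sum_{k=i}^{j-1}\langle u_k-u_i,\,w_{k+1}-w_k\rangle\Big|\le C_p\|u\|_{p,I}\|w\|_{p,I}.
\end{equation}
For a real sequence $h$, we write $\osc_Ih=\max_Ih-\min_Ih$.

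\section{The smoothing stochastic gradient method}
\subsection{Algorithm and assumptions}
Algorithm~\ref{alg} is the method of~\cite{GTV} with power-law schedules. Constant factors in the schedules can be absorbed by rescaling $\ft$ and $\mu$.

\begin{algorithm}[H]
\caption{Smoothing stochastic gradient (SSG) method}\label{alg}
\textbf{Input:} $x_1$, $a>0$, and $b\in(0,1]$.\\[1mm]
\textbf{For} $k=1,2,\dots$ \textbf{do}\\
\hspace*{4mm}\textbf{Step 1.} Set $\mu_k=k^{-a}$ and $\alpha_k=k^{-b}$.\\
\hspace*{4mm}\textbf{Step 2.} Draw an estimate $\hat g_k$ of $\nabla\ft(x_k,\mu_k)$.\\
\hspace*{4mm}\textbf{Step 3.} Set $x_{k+1}=x_k-\alpha_k\hat g_k$.\\
\textbf{End do}
\end{algorithm}

The first assumption concerns $x$ and $\mu$ jointly. It covers the piecewise quadratic smoothings of the $L_1$ and hinge losses. It does not cover smoothings built on the exponential function, such as softplus.

\begin{assumption}[Tameness]\label{as:tame}
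For every ball $B$, the restriction of $\ft$ to $B\times(0,1]$ is tame.
\end{assumption}

The second assumption is the usual regularity of a smoothing of a Lipschitz function.

\begin{assumption}[Regularity]\label{as:reg}
For every ball $B$ there is a $C$ such that, for all $\mu\in(0,1]$, the map $\nabla\ft(\cdot,\mu)$ is bounded by $C$ and $(C/\mu)$-Lipschitz on $B$.
\end{assumption}

In the third assumption, $(\cF_k)$ is a filtration to which $(x_k)$ is adapted. Unbiased estimates correspond to $e_k=0$. The term $e_k$ is needed only in Section~\ref{sec:comp}.

\begin{assumption}[Moments of the noise]\label{as:noise}
One has $\hat g_k=\nabla\ft(x_k,\mu_k)+\zeta_k+e_k$, where $\zeta_k$ is $\cF_{k+1}$-measurable and $\E[\zeta_k|\cF_k]=0$. There is a $q\in[2,\infty]$ such that, for every ball $B$, $\E[\|\zeta_k\|^q|\cF_k]\le C_B$ when $x_k\in B$ (for $q=\infty$, $\|\zeta_k\|\le C_B$). For some $\epsilon_0>0$, $\sum_kk^{1-2b+\epsilon_0}\|e_k\|^2<\infty$ almost surely on the event that $(x_k)$ is bounded.
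\end{assumption}

We can now state the two main results.

\begin{theorem}[Convergence above the threshold]\label{th:main}
Let Assumptions~\ref{as:tame}--\ref{as:noise} hold and let $b_*(a,q)<b\le1$. Almost surely on the event that $(x_k)$ is bounded, the sequence $(x_k)$ has finite $p$-variation for some $p<2$ and converges to a point $x_\infty$ with $0\in\co G_{\ft}(x_\infty)$. If the smoothing is gradient consistent, then $0\in\partial f(x_\infty)$.
\end{theorem}

\begin{theorem}[Divergence at and below the threshold]\label{th:sharp}
Let $a>0$, $q\in[2,\infty]$, and $0<b\le b_*(a,q)$. There exist a Lipschitz function of at most two variables, a gradient consistent smoothing function, and unbiased estimates satisfying Assumptions~\ref{as:tame}--\ref{as:noise}, such that the iterates started at the origin are bounded and almost surely do not converge.
\end{theorem}

\subsection{Reduction to a single path}
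Fix a closed ball $B$ of integer radius centered at the origin. It suffices to prove Theorem~\ref{th:main} on the event that all iterates lie in $B$. Since $b_*(a,q)\to1/2$ as $q\to\infty$, we may assume $q<\infty$. The condition $b>b_*$ says that $b>1/2$ and that we can fix $\nu$ with
\begin{equation}\label{nu}
\max\{0,\,1+2/q-2b\}<\nu<\max\{2b-1,\,b-a\}.
\end{equation}
With $F(x,t)=t^{1-b}\ft(x,t^{-a})$ and $W_k=-\sum_{l<k}\alpha_l(\zeta_l+e_l)$, the method reads
\begin{equation}\label{rec}
x_{k+1}=x_k-\tfrac1k\,g_k+W_{k+1}-W_k,\qquad g_k=\nabla F(x_k,k).
\end{equation}
The \emph{duration} of $I=[i,j]$ is $T(I)=\sum_{k=i}^{j-1}1/k\ge\log(j/i)$. The \emph{nodes} are the integers generated from $1$ by $k\mapsto k+\lceil k^\nu\rceil$. A \emph{cell} is the interval between two consecutive nodes. A \emph{window} is an interval $[K,j]$ whose endpoints are nodes with $K<j\le4K$.

From now on, $K$ is the left endpoint of the window under discussion, and all statements are meant for large $K$ and $t$. Constants $C$ may change from line to line, but they do not depend on the window. The next lemma, proved in Appendix~\ref{app:noise}, is the only probabilistic step.

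\begin{lemma}\label{le:noise}
There is a $\kappa>0$ such that, almost surely on the event that all iterates lie in $B$, every window $I$ with $K$ large satisfies
\[
\|W\|_{2,I}^2+\sum_{k=K}^{j-1}\|x_{k+1}-x_k\|^2\le K^{-3\kappa}T(I).
\]
\end{lemma}

Fix such a path. A cell has duration of order $K^{\nu-1}$. By~\eqref{nu}, after decreasing $\kappa$, the duration $T$ of every cell satisfies
\begin{equation}\label{short}
T\le K^{-3\kappa}\qquad\text{and}\qquad\min\{K^{2-2b},K^{1-b+a}\}\,T\le K^{-3\kappa}.
\end{equation}
Fix $M\ge8/\kappa$ and $p\in(1,2)$ with $2/p-1<1/(5M)$. Set
\[
V(I)=\|x\|_{p,I}+\|W\|_{p,I},\qquad \cN(I)=\|W\|_{p,I}+\Big(\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|^p\Big)^{1/p}.
\]
By Lemma~\ref{le:noise} and H\"older's inequality, every window satisfies
\begin{equation}\label{noise}
\cN(I)^2\le K^{-\kappa}T(I).
\end{equation}

A \emph{reference level} is a tame function $c(t)$. Given one, we write $H(x,t)=F(x,t)-c(t)$ and $h_k=H(x_k,k)$, and we allow constants to depend on it. Appendix~\ref{app:geo} shows that, for $x\in B$ and $t\le t'\le4t$,
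\begin{equation}\label{time}
\begin{aligned}
|H(x,t')-H(x,t)|&\le C\log(t'/t)\sup_{s\in[t,t']}\big(|H(x,s)|+\|\nabla F(x,s)\|\big),\\
\|\nabla F(x,t')-\nabla F(x,t)\|&\le Ct^{1-b+a}\log(t'/t).
\end{aligned}
\end{equation}
Within one cell, a first-order expansion describes the values.

\begin{lemma}\label{le:cell}
For every $k$ in a cell $[K,j]$ of duration $T$,
\[
\big|h_k-h_K+T([K,k])\|g_K\|^2\big|\le K^{-\kappa}(1+T\|g_K\|^2)+CT|h_K|.
\]
\end{lemma}
\begin{proof}
Let $\epsilon=K^{-3\kappa/2}$ and $\Gamma=\|g_K\|+T^{-1/2}$, so that $\|W_k-W_K\|\le\epsilon T\Gamma$. Let $\Theta$ be the supremum of $\|\nabla F(x,t)-g_K\|$ over real $t\in[K,j]$ and $x\in\co\{x_K,\dots,x_j\}$. If the minimum in~\eqref{short} is its first term, then $\Theta\le CK^{1-b}\le C\epsilon\Gamma$. Otherwise, Assumption~\ref{as:reg} and~\eqref{time} give
\[
\Theta\le CK^{1-b+a}\big(T(\|g_K\|+\Theta)+\epsilon T\Gamma+T\big)\le C\epsilon^2(\Gamma+\Theta).
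\]
In both cases $\Theta\le C\epsilon\Gamma$. Hence $x_k-x_K=-T([K,k])g_K+O(\epsilon T\Gamma)$, and
\[
H(x_k,K)-h_K=-T([K,k])\|g_K\|^2+O(\epsilon T\Gamma^2).
\]
Since $T\le\epsilon^2$ and $1/\Gamma\le\epsilon$, the first inequality in~\eqref{time} yields
\[
|h_k-H(x_k,K)|\le CT(|H(x_k,K)|+\Gamma)\le CT|h_K|+C\epsilon T\Gamma^2 .
\]
Finally, $T\Gamma^2\le2(1+T\|g_K\|^2)$.
\end{proof}

Taking $k=j$ gives
\begin{equation}\label{cell1}
h_j-h_K\le-\tfrac12T\|g_K\|^2+K^{-\kappa}+CT|h_K|.
\end{equation}
If $T|h_K|\le K^{-\kappa}$, it follows that $T\|g_K\|^2\le C(1+|h_j-h_K|)$. The lemma then shows that $h$ is almost nonincreasing in the cell:
\begin{equation}\label{cell2}
h_{k'}-h_k\le CK^{-\kappa}(1+|h_j-h_K|)\qquad\text{for }K\le k\le k'\le j.
\end{equation}

\subsection{Test fields}
Let $\nb=n+2$. We write points of $\R^{\nb}$ as $y=(x,z,w)$, call $z$ the \emph{height}, and let $\ev$ be the unit vector in the $z$ direction. The components of a vector $v$ are $v^x,v^z,v^w$. The height represents $\lambda H$, where $\lambda>0$ is a scaling parameter, and $w$ is an auxiliary coordinate. The next three lemmas are purely geometric and are proved in Appendix~\ref{app:geo}.

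\begin{lemma}\label{le:fields}
Fix a reference level. There are stratifications $(X_d)$ of a large ball, as in Theorem~\ref{th:strat}, and matrix-valued maps $\sigma_1,\dots,\sigma_{\nb}$ on $\R^{\nb}$, all depending tamely on $(t,\lambda)$, with the following properties. The constants do not depend on $(t,\lambda)$, and $r_d=\min\{1,\dist(\cdot,X_{d-1})\}$.
\begin{enumerate}[(F1)]
\item The map $\sigma_d$ is bounded by $1$ and $C$-Lipschitz, its columns are tangent, and $\sigma_d(y)=r_d(y)P_y$ on $X_d$.
\item If $y\in X_d$ and $0<s\le r_d(y)/2$, the image of $\{y'\in X_d:\|y'-y\|\le s\}$ under $\mathrm{Id}-P_y$ is a union of at most $C_1$ sets of diameter at most $Cs^2/r_d(y)$.
\item Call $v=\sum_d\sigma_d\theta_d$, with constant vectors $\theta_d$, a \emph{test field of size} $\Lambda=\sum_d\|\theta_d\|$. If $x\in B$, $h$ is a value of $H$ on $B\times[t/4,4t]$, and $y=(x,\lambda h,0)$, then
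\[
\big|\langle v^x(y),\nabla F(x,t)\rangle-v^z(y)/\lambda\big|\le C\Lambda|H(x,t)-h|.
\]
\end{enumerate}
\end{lemma}

We say that the fields have \emph{speed at most $\omega$} on an interval $I$ if
\[
\|\sigma_d(y;t',\lambda)-\sigma_d(y;t,\lambda)\|\le\omega\log(t'/t)
\]
for all $d$, all real $t\le t'$ between the endpoints of $I$, and all $y=(x,\lambda h_k,0)$ with $x\in B$ and $k\in I$.

\begin{lemma}\label{le:slow}
For each reference level there is a $\delta\in(0,1/(2M)]$ with the following property. Consider a sequence of windows $I$ with $K\to\infty$, and of numbers $0<\lambda\le K^\delta$, such that $T(I)=O(\lambda)$ and $\lambda\max_I|h|=O(1+\lambda)$. After passing to a subsequence and multiplying each $\lambda$ by a factor in $[1/2,2]$, the fields have speed $o(1/\lambda)$ on $I$.
\end{lemma}

The third lemma plays the role of the {\L}ojasiewicz inequality.

\begin{lemma}\label{le:steep}
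In both statements below, $\lambda=1$, $x\in B$, and $y=(x,H(x,t),0)$. The fields satisfy (F1) and (F3), and their speed on a window $I$ is at most $C(1+\max_I|h|)$.
\begin{enumerate}[(a)]
\item There are reference levels $\min_BF=c_1<\dots<c_r=\max_BF$, each with a system of fields, such that the following holds. If $D=\min_l|F(x,t)-c_l(t)|$ is large and $c$ is a level attaining this minimum, there is a test field of size at most $C$ with $v^z(y)\ge1/2$ and $\|v^x(y)\|\le C/D$.
\item For each reference level there are $\vartheta\in(0,1)$, $m_0\ge1$, and $s_0>0$ such that the following holds. If $s=H(x,t)\in[t^{-1/m_0},s_0]$, there is a test field of size at most $s^{-m_0}$ with $v^z(y)\ge1/2$ and $\|v^x(y)\|\le Cs^{-\vartheta}$.
\end{enumerate}
\end{lemma}

Multiplying the recursion by a test field gives an inequality in which $\|g_k\|$ does not appear.

\begin{lemma}\label{le:test}
Suppose that the fields have speed at most $\omega$ on a subinterval $I$ of a window. Let $v$ be a test field of size $\Lambda$, taken at the left endpoint of $I$. For $J\subset I$, $k\in J$, $l\in I$, and $y=(x_k,\lambda h_l,0)$,
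\begin{multline}\label{test}
\Big|\langle v^x(y),\Delta_Jx-\Delta_JW\rangle+v^z(y)\frac{T(J)}\lambda\Big|\\
\le C\Lambda\Big[\big(V(J)+\omega T(I)\big)\Big(V(J)+\frac{T(J)}\lambda\Big)+T(J)\max_{i\in J}|h_i-h_l|\Big].
\end{multline}
\end{lemma}
\begin{proof}
Let $u_i=\sum_d\sigma_d((x_i,\lambda h_l,0);i,\lambda)\theta_d$. Both $\|u\|_{p,J}$ and $\max_{i\in J}\|u_i-v(y)\|$ are at most $C\Lambda(V(J)+\omega T(I))$. By~\eqref{rec} and (F3),
\[
\Big|\langle u_i^x,(x_{i+1}-W_{i+1})-(x_i-W_i)\rangle+\frac{u_i^z}{i\lambda}\Big|\le\frac{C\Lambda}{i}|h_i-h_l|.
\]
Sum over the steps of $J$ and replace $u_i$ by $v(y)$, using~\eqref{young} for the first term.
\end{proof}

\subsection{Variation of the iterates}
A gradient flow that loses height $\ell$ in time $T$ moves by at most $\sqrt{\ell T}$. This suggests the definition
\[
S(I)=\max\Big(\sum_J\big(T(J)\osc_Jh\big)^{p/2}\Big)^{1/p},
\]
where the maximum is over the partitions of $I$.

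\begin{proposition}\label{pr:var}
For each reference level there is a $C$ with the following property. If the fields with parameter $\lambda$ have speed at most $1/\lambda$ on a subinterval $I$ of a window, then
\[
V(I)\le C\big(S(I)+T(I)/\lambda+\cN(I)\big).
\]
\end{proposition}
\begin{proof}
The function $\Omega=S^p+(T/\lambda)^p+\cN^p$ is superadditive. It suffices to prove
\begin{equation}\label{half}
\|\Delta_Ix\|^p\le\tfrac12\|x\|_{p,I}^p+C\,\Omega(I)
\end{equation}
for all such $I$, since summing over an optimal partition then gives $\|x\|_{p,I}^p\le2C\Omega(I)$.

Suppose that no $C$ works. Then there is a sequence of pairs $(I,\lambda)$ for which $\rho=\|\Delta_Ix\|>0$ satisfies $\|x\|_{p,I}^p\le2\rho^p$ and $\Omega(I)=o(\rho^p)$. The individual steps, $\|W\|_{p,I}$, and $\omega T(I)\le T(I)/\lambda$ are all $o(\rho)$, and $T(I)\osc_Ih=o(\rho^2)$. Also, $\rho\le\operatorname{diam}B$. Let $l$ be the left endpoint of $I$, take the stratification at time $l$, and put $y_k=(x_k,\lambda h_l,0)$.

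Let $d\in\{1,\dots,\nb\}$ be the largest index for which, along a subsequence, there are intervals $I'\subset I$ with
\[
\liminf\ \|\Delta_{I'}x\|/\rho>0\qquad\text{and}\qquad\liminf\ \min_{k\in I'}\dist(y_k,X_{d-1})/\rho>0.
\]
The index $1$ qualifies, because $X_0$ has bounded cardinality and the steps are $o(\rho)$. Pass to the subsequence. We have $\max_{k\in I'}\dist(y_k,X_d)=o(\rho)$. This is trivial for $d=\nb$. For $d<\nb$, a point at distance of order $\rho$ from $X_d$ would start or end an interval for which $d+1$ qualifies.

Fix a large integer $m$. Cut $I'$ each time the $p$-variation of the current piece exceeds $(2/m)^{1/p}\rho$. This gives at most $m+1$ pieces $J$, each with $V(J)\le Cm^{-1/p}\rho$. For one piece, let $y'\in X_d$ be nearest to its first point, so that $r_d(y')\ge\rho/C$. Apply~\eqref{test} to $v=\sigma_d\theta/r_d(y')$, where $\theta$ is any unit tangent vector at $y'$. This field has size at most $C/\rho$ and equals $\theta+o(1)$ at the first point. We obtain
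\[
\|P_{y'}\Delta_Jy\|\le Cm^{-2/p}\rho+o(\rho).
\]
By (F2), the points $(\mathrm{Id}-P_{y'})y_k$, $k\in J$, lie within $o(\rho)$ of a union of $C_1$ sets of diameter $Cm^{-2/p}\rho$. The steps are $o(\rho)$, so the same bound holds for $\|(\mathrm{Id}-P_{y'})\Delta_Jy\|$. Summing over the pieces,
\[
\|\Delta_{I'}x\|\le Cm^{1-2/p}\rho+o(\rho),
\]
with $C$ independent of $m$. Since $p<2$, a large $m$ contradicts the choice of $I'$.
\end{proof}

The quantity $S$ is controlled by how much $h$ can \emph{increase} over short durations.

\begin{lemma}\label{le:S}
Let $I$ be a subinterval of a window, $T=T(I)$, and
\[
\varphi(u)=\max\{h_{k'}-h_k:\ k\le k'\text{ in }I,\ T([k,k'])\le u\}.
\]
Then, with $m$ running over the powers of two in $[1,4KT]$,
\[
S(I)\le C\sqrt{T\osc_Ih}+C\sqrt T\sum_mm^{1/p-1/2}\sqrt{\varphi(4T/m)}.
\]
\end{lemma}
\begin{proof}
Group the pieces $J$ of a partition according to the $m$ for which $T/(2m)<T(J)\le T/m$. A group has fewer than $2m$ pieces, and each satisfies $\osc_Jh\le-\Delta_Jh+2\varphi(T/m)$. A single step has duration at most $1/K\le4T/m$, so the rest of $I$ can be cut into at most $Cm$ intervals of duration at most $4T/m$. Telescoping gives $\sum_J\osc_Jh\le\osc_Ih+Cm\,\varphi(4T/m)$ for the group. By H\"older's inequality, the group contributes at most
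\[
(2m)^{1/p-1/2}\Big(\frac Tm\big(\osc_Ih+Cm\,\varphi(4T/m)\big)\Big)^{1/2}
\]
to $S(I)$. Sum over $m$, noting that $\sum_mm^{1/p-1}$ is bounded because $p>1$.
\end{proof}

\subsection{Almost monotonicity of the values}
We next show that, over a whole window, the noise cannot push the values up appreciably.

\begin{proposition}\label{pr:mono}
Fix a reference level, and let $\delta$ be as in Lemma~\ref{le:slow}. There is a $C_*$ such that the following holds for every $A\ge1$ and all $K\ge K_0(A)$. Let $I$ be a window of duration $T$, let $K^{-\delta}\le\beta\le A/T$, and assume that $h_k^2\le A(1+\beta)$ at the nodes of $I$. Then
\begin{align}
\Delta_Ih&\le\beta T+K^{-1/M},\label{mono}\\
\osc_Ih+V(I)^2/T&\le C_*\big(\max\{0,-\Delta_Ih\}+\beta T+K^{-\delta}\big).\label{energy}
\end{align}
\end{proposition}
\begin{proof}
The hypotheses bound $h_k^2T$ at the nodes. Together with~\eqref{short}, this shows that~\eqref{cell2} applies in every cell of $I$. Suppose that~\eqref{mono} fails for a sequence of windows with $K\to\infty$.

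\smallskip\noindent\emph{Step 1: an extremal window.}
Among the windows $I'\subset I$ with $\Delta_{I'}h>0$, choose one maximizing $(\Delta_{I'}h)^M/T(I')$. Rename it $I$, and put $\ell=\Delta_Ih$ and $T=T(I)$. Durations lie between $1/(4K)$ and $2$, so $\ell\ge K^{-2/M}/C\ge K^{-\kappa/4}/C$.

We still have $\ell/T\ge\beta$. This is clear if the increment did not decrease, and otherwise it follows by writing $\ell/T=(\ell^M/T)\,\ell^{1-M}$. By maximality, the values at the nodes of $I$ lie between the values at its endpoints. Maximality and~\eqref{cell2} therefore give, for every subinterval $J\subset I$,
\begin{equation}\label{holder}
\Delta_Jh\le\ell\big((T(J)/T)^{1/M}+K^{-\kappa/2}\big).
\end{equation}

Let $R=\sqrt{\ell T}$, which is bounded. Lemma~\ref{le:slow} applies to $\sqrt{T/\ell}\le\beta^{-1/2}$. Along a subsequence, it gives a $\lambda$ within a factor $2$ of this number for which $\omega T=o(R)$. Take the stratification at the left endpoint of $I$, and from now on measure all lengths in units of $R$. This applies to $x$, $W$, $V$, $X_d$, $r_d$, $\sigma_d$, and to
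\[
z_k=\lambda h_k,\qquad y_k=(x_k,z_k,0),\qquad\ell_J=\osc_Jz,\qquad\tau_J=T(J)/\lambda .
\]
In these units, $\Delta_Iz$ and $\tau_I$ lie in $[1/2,2]$, and $\cN(I)=o(1)$ by~\eqref{noise}. By~\eqref{holder} and~\eqref{cell2},
\begin{equation}\label{E1}
\Delta_Jz\le C\tau_J^{1/M}+o(1)\qquad\text{and}\qquad z_{k+1}-z_k\le o(1).
\end{equation}

Apply Lemma~\ref{le:S} to $J$. In the new units, \eqref{holder} bounds the $m$th value of $\varphi$ by
\[
\min\{\ell_J,Cm^{-1/M}\}+CK^{-\kappa/2}\le C\ell_J^{4/5}m^{-1/(5M)}+CK^{-\kappa/2}.
\]
Since $2/p-1<1/(5M)$, Proposition~\ref{pr:var} yields
\begin{equation}\label{E2}
V(J)^2\le C(\ell_J^{4/5}+\tau_J)\,\tau_J+o(1).
\end{equation}
For $k\in J$, and for test fields with $\Lambda$ and $v(y_k)$ bounded, \eqref{test} with $l=k$ now becomes
\begin{equation}\label{E3}
\big|\langle v^x(y_k),\Delta_Jx\rangle+v^z(y_k)\tau_J\big|\le C\Lambda(\ell_J^{4/5}+\tau_J)\,\tau_J+o(1).
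\end{equation}

\noindent\emph{Step 2: choice of a stratum.}
An \emph{ascent} is a sequence of subintervals $J\subset I$, one for each window, such that $\liminf\ell_J>0$ and $z$ is smallest at the left endpoint of $J$ and largest at the right endpoint.

Consider subintervals whose increments $\Delta z$ are bounded away from zero, and let $\bar z$ be their initial height. For a small fixed $\eta$ and $i=0,1,\dots$, take the first time at which $z\ge\bar z+(2i+1)\eta$ and the last earlier time at which $z\le\bar z+2i\eta$. By~\eqref{E1}, this produces at least $1/(C\eta)$ successive ascents with $\ell_J=\eta+o(1)$, whose ranges of heights are separated by $\eta-o(1)$. One of them has $\tau_J\le C\eta$. By~\eqref{E2}, the points $y_k$ of that ascent form a set of diameter at most $C\eta^{0.9}$.

Let $d\in\{1,\dots,\nb\}$ be the largest index for which, along a subsequence, some ascent stays at a distance from $X_{d-1}$ that is bounded away from zero. The index $1$ qualifies, since one of the ascents just constructed avoids the heights of the points of $X_0$. Pass to the subsequence. By maximality, \emph{every ascent contains a point at distance $o(1)$ from $X_d$}. Since $R$ is bounded, $r_d$ is bounded away from zero on the chosen ascent.

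\smallskip\noindent\emph{Step 3: the stratum is not vertical.}
Inside the chosen ascent, fix an ascent $J_1$ for which $\ell_{J_1}^{4/5}+\tau_{J_1}$ is at most a small constant. Let $k\in J_1$ and $y'\in X_d$ satisfy $\|y_k-y'\|=o(1)$, and put $\gamma=\|P_{y'}\ev-\ev\|$. Inequality~\eqref{E3} for $v=\sigma_d\ev/r_d(y')$ gives
\[
(1-\gamma)\,\tau_{J_1}\le C\gamma+\tfrac14\tau_{J_1}+o(1).
\]
By~\eqref{E1}, $\tau_{J_1}$ is bounded away from zero. Hence, eventually,
\begin{equation}\label{tilt}
\|(\mathrm{Id}-P_{y'})\ev\|\ge\gamma_1>0,
\end{equation}
where $\gamma_1$ depends only on $J_1$.

\smallskip\noindent\emph{Step 4: contradiction.}
Below, constants may depend on $J_1$ but not on $\eta$. Take an ascent $J_2\subset J_1$ with $\ell_{J_2}=\eta+o(1)$, $\tau_{J_2}\le C\eta$, and diameter at most $C\eta^{0.9}$. It contains $C_1+1$ successive ascents whose heights are separated by $\eta/C$, and each of them has a point at distance $o(1)$ from $X_d$. Let $y'\in X_d$ be nearest to the first of these points. By (F2) and the pigeonhole principle, two of the points, $y_k$ and $y_{k'}$ with $k<k'$, have a difference $u=y_{k'}-y_k$ such that
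\[
u^z\ge\eta/C,\qquad\|u\|\le C\eta^{0.9},\qquad\|(\mathrm{Id}-P_{y'})u\|\le C\eta^{1.8}.
\]
By~\eqref{tilt}, $\gamma_1u^z\le\|u^x\|+C\eta^{1.8}$. Thus $\|u^x\|\ge\eta/C$ for small $\eta$.

The field $v=\sigma_du/r_d(y')$ has size at most $C\eta^{0.9}$, and $v(y_k)=u+O(\eta^{1.8})$. Inequality~\eqref{E3} on $J=[k,k']$ gives
\[
\|u^x\|^2-C\eta^{1.8}\|u^x\|+(u^z-C\eta^{1.8})\,\tau_J\le C\eta^{1.7}\tau_J+o(1).
\]
For a small fixed $\eta$, this forces $\|u^x\|=o(1)$, a contradiction. We have proved~\eqref{mono}.

\smallskip\noindent\emph{Step 5: proof of~\eqref{energy}.}
Return to the original window and units, and put $Q=\max\{0,-\Delta_Ih\}+\beta T$. Apply~\eqref{mono} to all windows inside $I$, and~\eqref{cell2} to its cells. For large $K$, this gives
\[
\varphi(u)\le\beta u+CK^{-1/M}(1+Q),\qquad\osc_Ih\le C(Q+K^{-1/M}),
\]
with $C$ independent of $A$. Lemma~\ref{le:S} and $\delta\le1/(2M)$ yield $S(I)^2\le CT(Q+K^{-\delta})$. By Lemma~\ref{le:slow}, for large $K$ there is a $\lambda$ within a factor $2$ of $\beta^{-1/2}$ for which the speed is at most $1/\lambda$. Then $(T/\lambda)^2\le4\beta T^2$, and Proposition~\ref{pr:var} with~\eqref{noise} completes the proof.
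\end{proof}

\subsection{Convergence above the threshold}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $K_l$ be the first node not smaller than $2^l$. For large $l$, the block $I_l=[K_l,K_{l+1}]$ is a window, and $T(I_l)\to\log2$.

\smallskip\noindent\emph{Step 1: for every reference level, $h$ converges in $[-\infty,\infty]$ along the nodes.}
Suppose that $|h|$ is at most a fixed constant at the nodes of $[i,j]$, where $i<j$ are nodes. Applying~\eqref{mono} with $\beta=K^{-\delta}$ block by block gives
\begin{equation}\label{global}
h_j\le h_i+Ci^{-\delta}.
\end{equation}
By~\eqref{cell1}, $h$ increases over a cell by at most $o(1)(1+|h_K|)$. So every late upcrossing of a fixed interval of values contains one along which $h$ stays bounded at the nodes, and~\eqref{global} excludes it.

\smallskip\noindent\emph{Step 2: the limit is finite for one of the levels of Lemma~\ref{le:steep}(a).}
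Otherwise there is an index $l$ such that $u_k=F(x_k,k)-c_l(k)$ and $u'_k=c_{l+1}(k)-F(x_k,k)$ both tend to $+\infty$ along the nodes. At a large node $K$, let $D=\min\{u_K,u_K'\}$, use the nearer of the two levels as reference, and let $v$ be the field of Lemma~\ref{le:steep}(a). We claim that, for a fixed small $\epsilon>0$, some window $J$ starting at $K$ satisfies
\begin{equation}\label{fast}
\Delta_Jh\le-\epsilon D^2T(J),\qquad T(J)=o(1).
\end{equation}

By (F3), $\langle v^x,g_K\rangle=v^z\ge1/2$ at the point $(x_K,h_K,0)$, so $\|g_K\|\ge D/C$. If the first cell has duration at least $D^{-2}$, then~\eqref{fast} follows from~\eqref{cell1}.

Otherwise, take a window $I$ starting at $K$ with $D^{-2}\le T\le3D^{-2}$, and suppose that~\eqref{fast} fails for all its initial windows. Then $h\ge h_K-3\epsilon$ at the nodes of $I$. We use Proposition~\ref{pr:mono} with $\beta=\epsilon D^2$ and $A=4/\epsilon$. At the first node where $h>h_K+1$, inequality~\eqref{cell1} would give $h\le h_K+2$, and then~\eqref{mono} would be violated. So the proposition applies to all of $I$, and~\eqref{energy} gives $\osc_Ih\le C\epsilon$ and $V=V(I)\le C\sqrt\epsilon\,DT$. Now~\eqref{test}, with $\omega=CD$, yields
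\[
\tfrac12T\le CV/D+C\big[(V+DT)(V+T)+\epsilon T\big]\le C\big(\sqrt\epsilon+1/D\big)T,
\]
where $C$ is independent of $\epsilon$. This is false for small $\epsilon$ and large $D$, which proves~\eqref{fast}.

By (T3), the gap $c_{l+1}-c_l=u+u'$ changes over $J$ by a factor $1+O(T(J))$. The larger of $u_K$ and $u'_K$ is at least half of the gap. Hence~\eqref{fast} gives, for either choice of the nearer level,
\[
\Delta_J\log(u/u')\le-\log(1+\epsilon DT(J))+CT(J).
\]
Since $D\to\infty$ and $T(J)\to0$, the right-hand side is eventually below $-LT(J)$ for any given $L$. Chaining these windows, $\log(u_k/u_k')\le C_L-L\log k$ at infinitely many nodes. But $|\log(u_k/u'_k)|\le\log(u_k+u'_k)\le C\log k$ at all large nodes, a contradiction.

\smallskip\noindent\emph{Step 3: a rate for the values.}
Add the finite limit to the reference level, so that $h\to0$ along the nodes. Then~\eqref{global} holds for all large nodes $i<j$, and letting $j\to\infty$ gives $h_i\ge-Ci^{-\delta}$.

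Take $\vartheta$ and $m_0$ from Lemma~\ref{le:steep}(b), and let $\delta'>0$ be small. Let $K$ be a large node with $s=h_K\ge K^{-\delta'}$, and put $\beta=s^{1+\vartheta}$. For small $\delta'$, there is a window $I$ starting at $K$ with $s^{m_0+1}\le T\le2s^{m_0+1}$, and $\beta T\ge K^{-\delta}$. We claim that
\begin{equation}\label{slowdesc}
\Delta_Ih\le-s^{1+\vartheta}T.
\end{equation}
If not, \eqref{energy} gives $V(I)\le C\sqrt\beta\,T$ and $\osc_Ih\le C\beta T$. Then~\eqref{test}, for the field of Lemma~\ref{le:steep}(b), gives
\[
\tfrac12T\le Cs^{-\vartheta}\sqrt\beta\,T+Cs^{-m_0}T^2\le C\big(s^{(1-\vartheta)/2}+s\big)T,
\]
which is false because $s\to0$.

Let $s_l=h_{K_l}$. If $s_{l+1}\ge2\cdot2^{-\delta'l}$, then $h\ge s_{l+1}/2$ at all nodes of $I_l$, by~\eqref{global}. We can then chain~\eqref{slowdesc} from $K_l$ until the total duration exceeds $1/2$, and use~\eqref{global} on the rest of the block. In all cases we obtain
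\[
|s_{l+1}|+\tfrac18|s_{l+1}|^{1+\vartheta}\le|s_l|+C2^{-\delta'l}.
\]
For a large constant $A'$, the sequence $A'l^{-1/\vartheta}$ satisfies the reverse inequality. By induction, $|s_l|=O(l^{-1/\vartheta})$.

\smallskip\noindent\emph{Step 4: convergence and stationarity.}
By~\eqref{energy} with $\beta=K^{-\delta}$, and by~\eqref{global}, we have $V(I_l)^2\le C(s_l-s_{l+1})+C'2^{-\delta l}$. The Cauchy--Schwarz inequality gives
\[
\sum_{l=L}^{2L-1}V(I_l)\le C\,L^{(1-1/\vartheta)/2}.
\]
Since $\vartheta<1$, these bounds are summable over dyadic $L$. Thus $\sum_lV(I_l)<\infty$. Both $(x_k)$ and $(W_k)$ have finite $p$-variation, and hence converge.

By~\eqref{rec}, the series $\sum_k\alpha_k\nabla\ft(x_k,\mu_k)$ converges. If $0$ were outside the compact convex set $\co G_{\ft}(x_\infty)$, some vector $u$ would satisfy $\langle u,\nabla\ft(x_k,\mu_k)\rangle\ge1$ for all large $k$. This contradicts $\sum_k\alpha_k=\infty$. The last assertion follows from the convexity of $\partial f(x_\infty)$.
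\end{proof}

\subsection{Divergence at and below the threshold}
For $b\le1/2$, the noise alone prevents convergence. For $b>1/2$, we construct a thin U-shaped valley in which rare jumps carry the iterate from the lower end back to the upper end.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\emph{Case $b\le1/2$.} Let $\ft=f$ be an even function on $\R$ with $f'(x)=\min\{2,\max\{0,2(x-1)\}\}$ for $x\ge0$, and let the $\zeta_k$ be independent random signs. The iterates stay in $[-5,5]$. While $x_k\in[-1,2]$, we have $\E[(x_{k+1}-2)^2|\cF_k]\ge(x_k-2)^2+\alpha_k^2$. Since $\sum\alpha_k^2=\infty$, optional stopping shows that almost surely the iterates are outside $[-1,2]$ infinitely often. The same holds for $[-2,1]$, so there is no limit in $(-2,2)$. There is no limit with $|x|\ge2$ either, because near such a point every step moves inward by at least $\alpha_k/2$.

\smallskip\noindent\emph{Case $1/2<b\le b_*$.} Here $q<\infty$, and
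\begin{equation}\label{below}
2b\le1+1/q,\qquad3b-a\le1+2/q,\qquad1/q<b<1.
\end{equation}
Choose even semialgebraic $C^2$ functions $\pi$ and $\varrho$ as follows. The function $\pi$ has values in $[0,1]$, equals $1$ on $[3/8,5/8]$, and vanishes for $|y|\le1/8$ and $|y|\ge7/8$. The function $\varrho$ is nondecreasing on $[0,\infty)$, equals $s^2$ for $|s|\le1$, and is constant for $|s|\ge2$. Let $L=2+16\|\varrho'\|_\infty\|\pi'\|_\infty$, and let $\chi(y)$ equal $y^2$ for $|y|\le L$ and $2L|y|-L^2$ otherwise. With $k_0$ a large integer, define
\[
U(u,y)=\chi(y)+32\varrho(u-\pi(y)),\qquad\ft((u,v),\mu)=t^{b-1}U(u,t^{b-1/q}v),\qquad t=\max\{k_0,\mu^{-1/a}\}.
\]
By~\eqref{below}, the gradient of $\ft$ is $O(t^{2b-1-1/q})=O(1)$, and its Lipschitz constant is $O(t^{3b-1-2/q})=O(1/\mu)$. If $2b<1+1/q$, this is a gradient consistent smoothing of $f=0$. If $2b=1+1/q$, it is a gradient consistent smoothing of $f=2L|v|$, because $|\partial_yU|\le2L$, with equality for $|y|\ge L$.

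Let the $\xi_k$ be independent and uniform on $[-1,1]$. Write $x_k=(u_k,v_k)$, $y_k=k^{b-1/q}v_k$, and $U_k=U(u_k,y_k)$. A \emph{jump} occurs at time $k\ge k_0$ if $U_k\le1/100$ and $|\xi_k|\le1/k$. At a jump, set $\zeta_k=(0,k^{1/q}\operatorname{sign}\xi_k)$, and otherwise set $\zeta_k=0$. The noise is centered, and $\E[\|\zeta_k\|^q|\cF_k]\le1$.

The iterate stays at the origin until $k_0$. Afterwards, with $\gamma_k=k^{2b-1-2/q}$,
\[
u_{k+1}=u_k-\tfrac1k\partial_uU,\qquad y_{k+1}=\big(1+\tfrac1k\big)^{b-1/q}\big(y_k-\gamma_k\partial_yU+j_k\big),
\]
where $j_k=\pm1$ at a jump and $j_k=0$ otherwise. By~\eqref{below}, $1/k\le\gamma_k\to0$ and $\sum1/(k^2\gamma_k)<\infty$. If $U_k\le2$ and there is no jump, the descent lemma gives
\begin{equation}\label{Udesc}
U_{k+1}\le U_k-\frac1{2k}\|\nabla U(u_k,y_k)\|^2+\frac{C}{k^2\gamma_k}.
\end{equation}
Just before a jump, $|y_k|\le0.1$ and $|u_k|\le0.02$. Just after it, $0.89\le|y_{k+1}|\le1.11$ and $U_{k+1}\le1.3$. For large $k_0$, the error terms in~\eqref{Udesc} sum to less than $1/2$. By induction, $U_k\le2$ for all $k$, so the iterates are bounded.

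Suppose that there are finitely many jumps. By~\eqref{Udesc}, $U_k$ converges and $\liminf\|\nabla U(u_k,y_k)\|=0$. The origin is the only critical point in $\{U\le2\}$, so $U_k\to0$. But almost surely $|\xi_k|\le1/k$ infinitely often, which forces further jumps. Thus there are almost surely infinitely many jumps.

Between two jumps, $|y_k|$ passes in small steps from above $0.89$ to below $0.1$. It therefore visits $[3/8,5/8]$, where $U_k\le2$ implies $u_k\ge3/4$. Since $|u_k|\le0.02$ at each jump, $(u_k)$ does not converge.
\end{proof}

\begin{remark}
For $(a,b,q)=(1/4,3/4,2)$ and small $\mu$, the example is $\ft=\mu\,U(u,v/\mu)$. It is semialgebraic and $O(\mu)$-accurate, and each of its gradients is within $O(\mu)$ of a subgradient of $f$ at a point within distance $O(\mu)$, as in~\cite[Assumptions~3.3 and~3.9]{GTV}. For other parameters we do not claim these additional properties. For $b>1/2$ the examples depend on $\mu$, so Theorem~\ref{th:sharp} does not determine the threshold for a fixed smooth objective.
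\end{remark}

\section{Case $f(x)=\phi(\E[\psi(x,\xi)])$}\label{sec:comp}
Write $\psi(x)=\E[\psi(x,\xi)]\in\R^m$ and $\ft(x,\mu)=\pt(\psi(x),\mu)$.

\subsection{About smoothing}
The next assumption holds for the smoothings of the $L_1$ and hinge losses in~\cite{GTV}, and for the Moreau envelope of any semialgebraic convex Lipschitz function.

\begin{assumption}\label{as:outer}
The function $\pt$ is a semialgebraic smoothing function of $\phi$. Each $\pt(\cdot,\mu)$ is convex, with a gradient that is bounded by $C$ and $(C/\mu)$-Lipschitz.
\end{assumption}

\begin{proposition}\label{pr:smooth}
Let Assumption~\ref{as:outer} hold and let $\psi_1,\dots,\psi_N$ be real analytic. Then $\frac1N\sum_i\pt(\psi_i(x),\mu)$ is a gradient consistent smoothing function of $\frac1N\sum_i\phi(\psi_i(x))$, and it satisfies Assumptions~\ref{as:tame} and~\ref{as:reg}.
\end{proposition}
\begin{proof}
Tameness is preserved by sums and compositions, and Assumption~\ref{as:reg} follows from the chain rule. Passing to the limit in the gradient inequality for $\pt(\cdot,\mu)$ shows that $G_{\pt}(y)\subset\partial\phi(y)$. Hence $G_{\ft}(x)\subset\frac1N\sum_i\nabla\psi_i(x)^\top\partial\phi(\psi_i(x))$. This set equals $\partial f(x)$, since the chain and sum rules are exact for convex functions composed with $C^1$ maps.
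\end{proof}

\subsection{About stochasticity}
Evaluating $\nabla\pt$ at a sample of $\psi$ gives a biased estimate. In~\cite{GTV}, the bias is avoided by restricting the samples to a region where $\nabla\pt$ is linear. We use instead the tracking recursion of Chen, Sun, and Yin~\cite{CSY}. With two fresh independent samples per iteration, let $y_1=\psi(x_1,\xi_1^1)$ and
\begin{equation}\label{track}
y_k=\psi(x_k,\xi_k^1)+(1-\alpha_k)\big(y_{k-1}-\psi(x_{k-1},\xi_k^1)\big),\qquad
\hat g_k=\nabla\psi(x_k,\xi_k^2)^\top\nabla\pt(y_k,\mu_k).
\end{equation}

\begin{corollary}
Let Assumption~\ref{as:outer} hold, let $\psi$ be real analytic, and let each $\psi(\cdot,\xi)$ be $C^1$. Assume that $\E[\nabla\psi(x,\xi)]=\nabla\psi(x)$, and that the second moments of $\psi(x,\xi)$ and $\nabla\psi(x,\xi)$ are bounded on balls. If $3b-2a>2$, then almost surely on the event that they are bounded, the iterates of Algorithm~\ref{alg} with~\eqref{track} converge to a Clarke stationary point of $f$.
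\end{corollary}
\begin{proof}
Fix a ball $B$, and let $v_k=\E[\|y_k-\psi(x_k)\|^2\mathbf 1\{x_1,\dots,x_k\in B\}]$. The error $y_k-\psi(x_k)$ equals $1-\alpha_k$ times the previous error, plus a martingale difference. When $x_{k-1},x_k\in B$, the latter has conditional second moment at most $C(\alpha_k^2+\|x_k-x_{k-1}\|^2)$. Since $\nabla\pt$ is bounded,
\[
v_k\le(1-\alpha_k)^2v_{k-1}+C\alpha_k^2.
\]
As $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$, induction gives $v_k=O(\alpha_k)$.

Let $e_k=\nabla\psi(x_k,\xi_k^2)^\top(\nabla\pt(y_k,\mu_k)-\nabla\pt(\psi(x_k),\mu_k))$. Then $\hat g_k-e_k$ is unbiased, with locally bounded variance, and $\E[\|e_k\|^2\mathbf 1\{x_1,\dots,x_k\in B\}]=O(k^{2a-b})$. The condition $3b-2a>2$ gives Assumption~\ref{as:noise} with $q=2$, and it implies $b>b_*(a,2)$. Apply Proposition~\ref{pr:smooth} and Theorem~\ref{th:main}.
\end{proof}

\section{Finite-sum compositional case}\label{sec:finite}
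Now let $f(x)=\frac1N\sum_{i=1}^N\phi(\psi(x,\xi_i))$. The SSG method of~\cite{GTV} draws a uniform mini-batch $\mathcal S_k$ and uses
\begin{equation}\label{batch}
\hat g_k=\frac1{|\mathcal S_k|}\sum_{i\in\mathcal S_k}\nabla\psi(x_k,\xi_i)^\top\nabla\pt(\psi(x_k,\xi_i),\mu_k).
\end{equation}
In this case, no relation between the two schedules is needed.

\begin{corollary}
Let Assumption~\ref{as:outer} hold and let each $\psi(\cdot,\xi_i)$ be real analytic. Let $a>0$ and $b\in(1/2,1]$. Almost surely on the event that they are bounded, the iterates of Algorithm~\ref{alg} with~\eqref{batch} converge to a Clarke stationary point of $f$.
\end{corollary}
\begin{proof}
The estimate~\eqref{batch} is unbiased and bounded on balls, uniformly in $\mu_k$. So Assumption~\ref{as:noise} holds with $q=\infty$. Apply Proposition~\ref{pr:smooth} and Theorem~\ref{th:main}, with $b_*(a,\infty)=1/2$.
\end{proof}

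This covers, for example, the training of networks with analytic activations under the $L_1$ or hinge loss. It requires no convexity of $f$, no rank condition on the Jacobians, and no assumption on nearby subgradients.

\section{Conclusions and future works}
For tame smoothing functions satisfying Assumption~\ref{as:reg}, noise with $q$ moments, and power-law schedules, bounded SSG iterates are guaranteed to converge exactly when $b>b_*(a,q)$. With bounded noise, this is the classical condition $\sum\alpha_k^2<\infty$, however the exponent $a$ is chosen. With heavier tails, rare jumps can cross the thin valleys of the smoothing function, and the stepsize may have to decay faster.

Three questions remain. Our proof uses Lipschitz stratifications, which need not exist outside polynomially bounded structures, so softplus and Gaussian smoothings are not covered. Projected and proximal versions of the method are not treated. Finally, the condition $3b-2a>2$ for problem~\eqref{prob1} is only shown to be sufficient.

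\appendix
\section{Proofs of the geometric statements}\label{app:geo}
\subsection{Derivatives with respect to time}\label{app:time}
The idea of differentiating along a tame curve of worst points goes back to~\cite{Kurdyka,DAK}, and for time-dependent families to Daniilidis and Drusvyatskiy~\cite{DD}.

Let $\Phi(y,t)$ be a tame map on $Y\times(t_0,\infty)$, where $Y$ is an open ball or the whole space. Assume that $\Phi$ is Lipschitz in $y$, locally uniformly in $t$, and let $\mathcal O$ be the open set on which $\Phi$ is $C^1$. By (T2), the fiber $\mathcal O_t$ is dense for all but finitely many $t$. At all such $t$, the Lipschitz property makes $\Phi$ continuous. For a dense set of $y$, only finitely many points $(y,t)$ lie outside $\mathcal O$. So bounds on $\partial_t\Phi$ over $\mathcal O$ can be integrated in $t$, and then extended to all $y$ by continuity.

\smallskip\noindent\emph{First bound.} For large $t$,
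\begin{equation}\label{dt}
\|t\,\partial_t\Phi\|\le C\big(\|\Phi\|+\|y\|\,\|D_y\Phi\|\big)\qquad\text{on }\mathcal O.
\end{equation}
Otherwise, (T1) gives a tame curve $y(t)\in\mathcal O_t$ along which the ratio of the two sides tends to infinity. But along this curve,
\begin{equation}\label{chain}
\partial_t\Phi=\tfrac{d}{dt}\big[\Phi(y(t),t)\big]-D_y\Phi\;y'(t),
\end{equation}
and (T3) bounds the ratio. Applying~\eqref{dt} to $H$ and to $\nabla F$, on an open ball containing $B$, proves~\eqref{time}.

\smallskip\noindent\emph{Second bound.} Let $Y$ be bounded, and let $\Phi$ depend tamely on a parameter $\lambda$, with uniform bounds on $\Phi$ and on its Lipschitz constant in $y$. Put $m(t,\lambda)=\sup_{\mathcal O_t}\|\partial_t\Phi\|$. Select $y(t,\lambda)$ with $\|\partial_t\Phi\|\ge\frac12\min\{1,m\}$, and let $u=(y,\Phi(y,t,\lambda))$, a bounded tame map. By (T2), there is a tame family of finite sets $Z_\lambda$, containing $t_0$ and the exceptional times above, off which each coordinate of $u$ is monotone with a monotone derivative. By~\eqref{chain},
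\begin{equation}\label{dt2}
\min\{1,m(t,\lambda)\}\le C\|\partial_tu\|\le C/\dist(t,Z_\lambda).
\end{equation}
By (T3), we also have $t\,m(t,\lambda)\to0$ for each fixed $\lambda$.

\subsection{Proof of Lemma~\ref{le:fields}}
Estimates of the type (F3) are classical for Lipschitz stratifications~\cite{Parusinski,NV}. We derive the form that we need from Theorem~\ref{th:strat}. On $B\times\R$, let
\[
\Xi(x,z)=\frac{\lambda H(x,t)-z}{1+\lambda\max_B\|\nabla F(\cdot,t)\|},
\]
so that $\|\nabla\Xi\|\le1$. Let $\cB$ be the ball centered at the origin with radius $t(1+\lambda)(1+\sup_{B\times[t/4,4t]}|H|)$. For large $t$, it contains all the points used in this paper. Apply Theorem~\ref{th:strat} to $\cB$ and to its intersections with $\{w=0\}$ and $\{w=\Xi(x,z)\}$.

On $X_d$, define $\sigma_d=\dist(\cdot,X_{d-1})P$, which is Lipschitz by (ii). We extend its columns one dimension at a time. Given a tame tangent Lipschitz field on $X_{j-1}$, let $v'$ be its coordinatewise McShane extension, which is tame, and use $Pv'$ on $X_j$. To see that $Pv'$ is Lipschitz, let $v''$ be the extension given by (iii). Then $Pv'=v''+P(v'-v'')$. Since $v'-v''$ is Lipschitz and vanishes on $X_{j-1}$, property (ii) shows that $P(v'-v'')$ is Lipschitz on $X_j$, with a controlled constant. Finally, divide $\sigma_d$ by $\max\{1,\|\sigma_d\|\}$, and extend it outside $\cB$ by radial projection. This proves (F1).

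On the set in (F2), the tangent spaces make an angle $O(s/r_d(y))$ with the one at $y$, by (ii). Integrating $\mathrm{Id}-P_y$ along the paths given by (T4) proves (F2).

For (F3), let $\hat y$ be the point of the graph of $\Xi$ with the same $(x,z)$ as $y$. Tangency gives $v^w(y)=0$ and $v^w(\hat y)=\langle\nabla\Xi,(v^x,v^z)(\hat y)\rangle$. Since $\|\hat y-y\|=|\Xi|$ and $v$ is $C\Lambda$-Lipschitz,
\[
|\langle\nabla\Xi,(v^x,v^z)(y)\rangle|\le2C\Lambda|\Xi|.
\]
Multiply by the denominator of $\Xi$ and divide by $\lambda$.\hfill$\Box$

\subsection{Proof of Lemma~\ref{le:slow}}
Apply the second bound of Section~\ref{app:time} to $\Phi=(\sigma_d)_d$. The relevant points satisfy $\|y\|=O(1+\lambda)$. Passing to a subsequence, we are in one of three cases.

If $\lambda$ converges to a positive number, replace it by its limit and use $t\,m(t,\lambda)\to0$.

If $\lambda\to\infty$, use the ball $\|y\|<\lambda^2$. For each $\lambda$ there is a time beyond which $\Phi$ is continuous and $t\,m\le\lambda^{-2}$. The infimum of these times is tame in $\lambda$. By (T3), it is smaller than $\lambda^{1/\delta}$ for large $\lambda$, if $\delta$ is small. Since $K\ge\lambda^{1/\delta}$, the speed is at most $\lambda^{-2}$.

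If $\lambda\to0$, the points lie in a fixed ball and $T(I)\to0$. The set $\{(t,\lambda):t\in Z_\lambda\}$ has dimension at most one. For large $t$, it is a finite union of graphs of positive tame functions $\l_i(t)$. By (T3), as $t$ ranges over $[(1-\eta)K,(1+\eta)K]$, each $\log l_i(t)$ ranges over an interval of length $O(\eta)$. For a small fixed $\eta$, some $\lambda'\in[\lambda/2,2\lambda]$ avoids all the values taken. Then $I$ is at distance at least $\eta K/2$ from $Z_{\lambda'}$, and~\eqref{dt2} bounds the speed by a constant.\hfill$\Box$

\subsection{Proof of Lemma~\ref{le:steep}}
The bound on the speed is~\eqref{dt}, applied to bounded Lipschitz maps. Let $\mathcal Q$ be the cylinder $\{\dist(x,B)\le\nb,\ |w|\le\nb\}$. Consider a tame selection $z\mapsto y(z)\in\mathcal Q$ of a point of height $z$. Off finitely many heights, it is a $C^1$ curve that lies locally in one stratum. Thus $y'(z)$ is tangent and has vertical component $1$, which gives
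\begin{equation}\label{curve}
\|P_y\ev-\ev\|\le\|y'(z)-\ev\|\qquad\text{and}\qquad1\le\|P_y\ev\|\,\|y'(z)\|.
\end{equation}

\noindent(a) Use the stratification for $c=0$ and $\lambda=1$. At each height $z\in[\min_BF,\max_BF]$, select a point of $\mathcal Q$ where $\|P_y\ev-\ev\|$ is at least half of its supremum at that height. The non-vertical coordinates of this curve are bounded. By (T2) and~\eqref{curve}, there is a tame family of finite sets $\mathcal C_t$, containing the two extreme heights, such that
\[
\|P_y\ev-\ev\|\le C/\dist(z,\mathcal C_t)\qquad\text{for all }y\in\mathcal Q\text{ of height }z.
\]
For large $t$, write $\mathcal C_t=\{c_1(t)<\dots<c_r(t)\}$. Let $y_0=(x,F(x,t),0)$. For large $D$, we have $\|P_y\ev-\ev\|\le\epsilon:=C/D$ whenever $\|y-y_0\|\le\nb$.

We prove by induction on $d$ that, for every $y\in X_d$ with $\|y-y_0\|\le\nb-d$, some test field of size at most $C$ satisfies $\|v(y)-\ev\|\le C\epsilon$. For $d=0$ there is no such $y$, since $P_y=0$ on $X_0$. For $d\ge1$, let $\rho=\dist(y,X_{d-1})$. If $\rho\ge1$, take $v=\sigma_d\ev$. Otherwise, let $v'$ be the field attached to a nearest point of $X_{d-1}$, so that $\|v'(y)-\ev\|\le C(\epsilon+\rho)$. If $\rho\le\epsilon$, take $v=v'$. If $\rho>\epsilon$, take
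\[
v=v'+\sigma_d(\ev-v'(y))/\rho.
\]
This field has bounded size, and $v(y)=P_y\ev$ because $v'(y)$ is tangent.

The case $d=\nb$ gives the required field at $y_0$. For the reference level $c_l$, translate all fields vertically by $-c_l(t)$. This preserves tameness, (F1), and (F3).

\smallskip\noindent(b) Use the stratification for the given level and $\lambda=1$. For $z\in(0,1)$, let $\gamma(t,z)$ be the infimum of $\|P_y\ev\|$ over the points of $\mathcal Q$ of height $z$. Select points with $\|P_y\ev\|\le\gamma+\epsilon$, treating $\epsilon>0$ as a parameter. The resulting curves have uniformly bounded length, by (T2). So~\eqref{curve} gives $\int_0^1dz/(\gamma+\epsilon)\le C$.

By Fatou's lemma, the tame function $\gamma_\infty(z)=\lim_{t\to\infty}\gamma(t,z)$ has an integrable reciprocal. By (T3), $\gamma_\infty(z)\ge2z^\vartheta$ for some $\vartheta\in(0,1)$ and all small $z$. The time beyond which $\gamma(t,z)\ge z^\vartheta$ is tame in $z$, and hence is at most a power of $1/z$.

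Now let $y$ have small height $s\ge t^{-1/m_0}$, with $m_0$ large. Let $d$ be the smallest index with $\dist(y,X_d)\le s^{3(d+1)}$, and let $y'\in X_d$ be a nearest point. Then $\|P_{y'}\ev\|\ge(s/2)^\vartheta$. In particular $d\ge1$, and $r_d(y')\ge s^{3d}/2$ by the minimality of $d$. The field
\[
v=\frac{\sigma_d\ev}{r_d(y')\,\|P_{y'}\ev\|^2}
\]
has size at most $Cs^{-3d-2\vartheta}\le s^{-m_0}$. It satisfies $v^z(y')=1$, $\|v(y')\|\le Cs^{-\vartheta}$, and $\|v(y)-v(y')\|\le Cs$.\hfill$\Box$

\section{Proof of Lemma~\ref{le:noise}}\label{app:noise}
Replace $\zeta_k$ by $\zeta_k\mathbf 1\{x_k\in B\}$, which changes nothing on the event under consideration. Fix a small $\epsilon>0$, and let $A_K=(4K)^{2/q+\epsilon}$. By the Borel--Cantelli lemma, almost surely $\|\zeta_k\|^2\le A_K$ for all $k\in[K,4K]$ and all large $K$.

The variables $Y_k=\min\{1,\|\zeta_k\|^2/A_K\}$ satisfy $\E[\exp(Y_k)|\cF_k]\le\exp(C/A_K)$. Markov's inequality, a union bound over $j$, and the Borel--Cantelli lemma give, almost surely for large $K$,
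\begin{equation}\label{squares}
\sum_{k=K}^{j-1}\|\zeta_k\|^2\le C(j-K)+4A_K\log K\qquad(K<j\le4K).
\end{equation}

We next use a self-normalized bound, as in~\cite{BT}. Let $Z_k$ be a coordinate of $K^b\alpha_k\zeta_k$, for $k\ge K$. Since $\exp(s-s^2/2)\le1+s+s^2/2$ on $\R$, the partial sums of $uZ_k-\frac{u^2}2(Z_k^2+C)$ have a supermartingale exponential for every real $u$. Take a union bound over all intervals $J=[i,i']\subset[K,4K]$ and all $u=\pm2^{-l}$ with $1\le2^l\le K^3$. Almost surely for large $K$, all these satisfy
\[
\Big|\sum_{k=i}^{i'-1}Z_k\Big|\le C|u|Q_J+\frac{C\log K}{|u|},\qquad Q_J=\sum_{k=i}^{i'-1}(1+\|\zeta_k\|^2).
\]
Since $1\le Q_J\le K^3$, we can choose $|u|$ of order $Q_J^{-1/2}$, and the right-hand side becomes $C\sqrt{Q_J}\log K$. Square, sum over a partition of a window $I$, and use~\eqref{squares}. As $j-K\le4KT(I)$ and $T(I)\ge K^{\nu-1}/4$, the squared $2$-variation of the martingale part of $W$ is at most
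\[
C(\log K)^3\big(K^{1-2b}+K^{1+2/q-2b-\nu+\epsilon}\big)\,T(I).
\]
Both exponents are negative for small $\epsilon$, by $b>1/2$ and~\eqref{nu}.

The Cauchy--Schwarz inequality bounds the squared $2$-variation of the other part of $W$ by
\[
T(I)\sum_{k\ge K}k^{1-2b}\|e_k\|^2\le K^{-\epsilon_0}T(I).
\]
Finally, $\sum_{k=K}^{j-1}\|x_{k+1}-x_k\|^2\le2\|W\|_{2,I}^2+CK^{1-2b}T(I)$ by Assumption~\ref{as:reg}. Any sufficiently small $\kappa$ therefore works.\hfill$\Box$

\end{document}
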